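# LOSS-DEPENDENT MINIMAX RATES FOR HAZARD ESTIMATION WITH CENSORING INDICATORS MISSING AT RANDOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a conditional hazard rate, given a real covariate, when censoring indicators are missing at random. The hazard rate, the probability of being uncensored and the probability that the indicator is recorded range over three anisotropic Hölder balls with known indices. These functions and the covariate density are bounded away from zero. The two nuisance indices must add up to at least 1/2 in the covariate direction, and to a positive number in the time direction. We determine the minimax rate, up to a logarithmic factor, for the pointwise loss and for every $\mathbb L^q$ loss, $1\le q\le\infty$. Its exponent can depend on $q$. In particular, missing indicators can leave the exponent of the mean integrated squared error unchanged while slowing down estimation at every given point by a power of $n$. One estimator, based on exhaustive search, attains all these rates. The same formula holds in any dimension for Poisson observations.

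**Keywords:** Missing at random - conditional hazard rate - anisotropy - minimax rates - second-order estimators.

## 1. Introduction

Let $T$ be a lifetime, $C$ a censoring time and $X$ a real covariate. Put $Y=T\wedge C$ and $\delta=\mathbf 1(T\le C)$. The indicator $\delta$ is recorded only when a binary variable $\xi$ equals 1, so that the data are
$$(X_i,Y_i,\xi_i,\xi_i\delta_i),\qquad i=1,\dots,n .$$
Indicators are missing at random (MAR) if $\xi$ and $\delta$ are independent given $(X,Y)$. Three functions govern the problem:

- the target $\lambda(x,y)$, which is the hazard rate of $T$ at time $y$ given $X=x$;
- the probability of being uncensored, $\zeta(x,y)=\mathbb E(\delta|X=x,Y=y)$;
- the probability of recording, $\pi(x,y)=\mathbb E(\xi|X=x,Y=y)$.

Missingness completely at random makes $\pi$ constant, whereas MAR alone leaves it arbitrary. The smoothness of $\pi$ describes the range between these two situations.

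Much of the literature concerns the survival function, for which van der Laan and McKeague (1998) obtained an efficient estimator. Kernel procedures were studied by Subramanian (2006), by Wang and Shen (2008) with covariates, and by Wang *et al.* (2009) for the density. Brunel *et al.* (2013) estimate $\lambda$ by model selection, after imputing the missing indicators with an estimator of $\zeta$. Their risk bound is the complete-data rate of Comte *et al.* (2011) plus the rate for estimating $\zeta$. This leaves open what the missing indicators really cost. They also stress that the smoothness must be allowed to differ between time and covariate.

Second-order estimators can reduce the effect of rough nuisance functions (Bickel and Ritov, 1988; Robins *et al.*, 2008). The results closest to ours concern conditional treatment effects under isotropic smoothness and conditions on the design. Kennedy *et al.* (2024) found the pointwise minimax rate, and Liu and Neykov (2026) showed that the $\mathbb L^2$ and $\mathbb L^\infty$ rates have the same exponent. For dose-response curves, Bonvini and Kennedy (2022) give upper bounds with variable-specific smoothness. A common exponent for all losses is the usual situation on Hölder balls over a compact set (Stone, 1982). Dependence on the loss is ordinarily a sign of inhomogeneous smoothness (Donoho *et al.*, 1996).

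We show that the MAR model behaves differently once $\lambda$, $\zeta$ and $\pi$ each have their own anisotropy. Under the positivity and smoothness assumptions (A0)-(A2) below, Theorem 1 gives the minimax exponent for every loss. For instance, take Hölder indices $(1,1)$ for $\lambda$, $(1,1/6)$ for $\zeta$ and $(1/9,1/9)$ for $\pi$. Up to logarithms, the $\mathbb L^q$ rate is then
$$n^{-1/4}\quad\text{for }q\le16,\qquad n^{-\frac{10}{41}-\frac4{41q}}\quad\text{for }q\ge16 ,$$
and the pointwise rate is $n^{-10/41}$. The first of these is the complete-data rate. It cannot be obtained by bounding the maximal pointwise risk and integrating.

The mechanism is as follows. Estimating $\lambda$ requires local averages of a product of two rough intensities. Under anisotropy, these averages form an array of scalar products $\langle U_B,V_{B'}\rangle$, any one of which may be hard to estimate. But if many vectors $U_B$ are correlated with the same $V_{B'}$, they are correlated with each other, and their Gram matrix reveals it. Large errors can therefore be confined to a small set, whose volume we determine in Theorem 2.

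Our estimator serves to identify the rates. It uses the smoothness indices and an exhaustive search, and we claim neither adaptivity nor computational efficiency.

Section 2 builds the estimator. Section 3 states the results, and Section 4 works out the example above. The proofs are in Section 5.

## 2. Definition of the hazard rate estimator

### 2.1. Assumptions and notation

We work on $A=[0,1]^d$. In the survival model, $d=2$ and $z=(x,y)$.

For $\alpha\in[0,\infty)^d$, let $\|g\|_{H^\alpha}$ be the smallest number that bounds $|g|$ and, for each $i$ with $\alpha_i>0$, the derivatives $\partial_i^jg$, $j<\alpha_i$, and the Hölder constant of the last of them in $z_i$, of order $\alpha_i-\lceil\alpha_i\rceil+1$. An index 0 imposes no smoothness.

We fix $L\ge3$ and indices $\alpha_i>0$, $\beta_i,\gamma_i\ge0$ with $\beta_i+\gamma_i>0$.

- **(A0)** The observations are i.i.d. Given $X$, the times $T$ and $C$ are independent and have densities. The indicators are MAR. The covariate lies in $[0,1]$ and has an unknown density $f_X\ge1/L$.
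- **(A1)** On $A$, the norms $\|\lambda\|_{H^\alpha}$, $\|\zeta\|_{H^\beta}$, $\|\pi\|_{H^\gamma}$ are at most $L$, and $\lambda,\zeta,\pi\ge1/L$.
- **(A2)** $\beta_1+\gamma_1\ge1/2$.

Put $\rho=1/\zeta$ and
$$u=\lambda\pi,\qquad v=\lambda\rho,\qquad w=\lambda\pi\rho,\qquad\text{so that}\qquad \lambda w=uv. \tag{1}$$
Recorded failures, recorded censorings and unrecorded exits have respective hazard rates $u$, $w-u$ and $v-w$.

We also consider the *Poisson model*, in any dimension $d$. It consists of three independent Poisson processes on $A$ with intensities $nu$, $n(w-u)$ and $n(v-w)$.

For vectors, $\wedge$, $\vee$ and $\le$ act coordinatewise, and $|k|=\sum_ik_i$. A dyadic box $B$ of level $k$ has sides $2^{-k_i}$. Its volume is $|B|$, and $\operatorname{av}_B$ denotes the average over it.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $d,\alpha,\beta,\gamma,L$. The symbol $\preceq$ also hides a fixed power of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $o(n^{-c})$ for every $c$, uniformly over the model. Throughout, $n$ is large.

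The rates involve
$$\nu=2+\sum_i\frac1{\alpha_i},\qquad \mu_i=\frac1{\alpha_i\vee\beta_i\vee\gamma_i},\qquad p_i(s)=\frac s{\gamma_i},\qquad r_i(s)=\frac{1-s}{\beta_i},$$
where $0\le s\le1$ and any fraction with denominator 0 equals $+\infty$. With $p=p(s)$ and $r=r(s)$, define
$$
\begin{aligned}
E_\infty(s)&=|p\wedge r|+2+|\mu\wedge(p\vee r)|,\\
E_2(s)&=|p\wedge r|+\max\big\{(2\wedge4s)+|\mu\wedge p|,\ (2\wedge4(1-s))+|\mu\wedge r|\big\}.
\end{aligned}\tag{2}
$$
These functions are continuous, and
$$2\le E_2\le E_\infty\le\nu+|p\wedge r|,\qquad p_i\wedge r_i\le1/(\beta_i+\gamma_i). \tag{3}$$
Finally, with $\max\emptyset=0$, let
$$\varphi(\epsilon)=1\wedge\max\big\{n^{-2}\epsilon^{-E_2(s)}:\ s\in[0,1],\ n^2\epsilon^{E_\infty(s)}\le1\big\}. \tag{4}$$

### 2.2. Reduction to Poisson observations

Fix a large constant $L'$. Let $\mathcal F$ be the set of triples $(\lambda,\rho,\pi)$ that are bounded below by $1/L'$ and have norms at most $L'$ in $H^\alpha$, $H^\beta$, $H^\gamma$ respectively. The estimator is defined under the following condition.

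- **(B)** We observe eight independent copies of the three Poisson processes above, where $u,v,w$ are uniformly within $L'n^{-1/\nu}$ of $\lambda\pi,\lambda\rho,\lambda\pi\rho$ for some $(\lambda,\rho,\pi)\in\mathcal F$.

By superposition, each copy supplies processes with intensities $nu$, $nv$ and $nw$. In the Poisson model, random splitting gives (B) with $n/8$ in place of $n$. For survival data we use the next lemma.

**Lemma 1.** *Assume (A0)-(A2) and $\beta_2\le\alpha_2$. A randomized transformation of the sample coincides w.o.p. with observations satisfying (B), with the same $\lambda$ and with $n$ replaced by some $n'\asymp n$.*

If $\beta_2>\alpha_2$, we run the procedure with $\beta_2$ replaced by $\alpha_2$.

### 2.3. The estimator at a given accuracy

Let $\epsilon=2^{-\ell}$, where $\ell\ge1$ and $n\epsilon^\nu\ge\log^3n$, and write $\varphi=\varphi(\epsilon)$. If $\varphi=1$, set $\hat\lambda_\epsilon=0$. Otherwise proceed in four steps.

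Fix an integer $K$ larger than all the indices. Degrees are understood in each variable. Legendre polynomials on a box are tensor products, orthonormal for the uniform probability.

**Step 1: preliminary fit.** Put $h_i=\epsilon^{1/\alpha_i}$ and
$$W_z=\prod_i\big[z_i(1-h_i),\,z_i(1-h_i)+h_i\big]\subset A .$$
From the first copy, compute the unbiased linear estimators of $\operatorname{av}_{W_z}(\phi u)$ and $\operatorname{av}_{W_z}(\phi v)$. Here $z$ ranges over the regular grid of mesh $1/\lceil n\rceil$, and $\phi$ over the Legendre polynomials of degree $<2K$ on $W_z$.

Choose $(\tilde\lambda,\tilde\rho,\tilde\pi)\in\mathcal F$ so that the same averages of $\tilde\lambda\tilde\pi$ and $\tilde\lambda\tilde\rho$ fit these estimates, in maximum norm, to within $\epsilon$ of the best possible fit.

Thin the other seven copies, keeping a point $z$ with probability $1/(L'\tilde\lambda(z))$. From now on, $u,v,w$ denote the thinned intensities, and we estimate
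$$t=\lambda/(L'\tilde\lambda).$$
Three copies are assigned to $u$, three to $v$ and one to $w$.

**Step 2: decomposition into arrays.** Let $m_i=\lfloor\mu_i\ell\rfloor$. For a dyadic box $I$ of level $m$, let $Q_I$ be the vector of Legendre polynomials of degree $<K$ on $I$. In view of (1), we want to estimate
$$\Theta_I=\operatorname{av}_I(Q_IQ_I^\top w),\qquad \Delta_I=\operatorname{av}_I(Q_I\,uv).$$

In one variable, let $P_j$ and $P'_j$ be the orthogonal projections on piecewise polynomials of level $j$, of degrees $<2K$ and $<3K$ respectively. Put $D_j=P_j-P_{j-1}$ and $D'_j=P'_j-P'_{j-1}$, with $P_{-1}=P'_{-1}=0$.

A *block* is a pair $(k,l)\in\mathbb N^d\times\mathbb N^d$ for which every direction is either *fine* ($k_i=l_i>m_i$) or *coarse* ($k_i,l_i\le m_i$). Set
$$a=\min_i2^{-k_i\gamma_i},\qquad b=\min_i2^{-l_i\beta_i}.$$
We *retain* the block if $ab\ge\epsilon$.

Take a component $\phi$ of $Q_I$, extended by zero, and factor it as $\phi_{\rm f}\phi_{\rm c}$ according to fine and coarse variables. Put
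$$U=\prod_{i\text{ fine}}D_{k_i}\prod_{i\text{ coarse}}D'_{k_i}\,(\phi_{\rm f}u),\qquad V=\prod_iD_{l_i}\,v,$$
each operator acting on its own variable. We approximate the corresponding component of $\Delta_I$ by
$$\sum_{\text{retained blocks}}\operatorname{av}_I(\phi_{\rm c}UV). \tag{5}$$

Fix a retained block and a dyadic box $J=J_{\rm f}\times J_{\rm c}$ of level $m\wedge k\wedge l$. It contains $N_1$ boxes $B$ of level $m\wedge k$ and $N_2$ boxes $B'$ of level $m\wedge l$. The $N_1N_2$ intersections $B\cap B'$ have equal volumes and partition $J$. Each is a union of boxes $I$.

On $B$, the function $U$ is a polynomial in the coarse variables. Let $U_B$ be one of its Legendre coefficients, of the same multi-degree for all $B$, and define $V_{B'}$ likewise. These coefficients lie in a known finite-dimensional subspace $\mathbb H$ of $\mathbb L^2(J_{\rm f})$, where $J_{\rm f}$ carries the uniform probability. If no direction is fine, $\mathbb H=\mathbb R$.

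For $I\subset B\cap B'$, the term $\operatorname{av}_I(\phi_{\rm c}UV)$ is a linear combination, with known bounded weights, of a bounded number of quantities
$$\theta_{BB'}=\langle U_B,V_{B'}\rangle .$$
It therefore suffices to estimate each array $\theta$.

**Step 3: estimation of an array.** The vectors $U_B$ and $V_{B'}$ are linear in $u$ and $v$. Substituting the point measures divided by $n$ gives independent unbiased estimators $\hat U^{(j)}$ and $\hat V^{(j)}$, $j=1,2,3$. Let
$$R=2^{|k\wedge l|}|J|,\qquad \tau^2=R/(n|J|)^2 .$$
Then
$$
\begin{gathered}
n^2\tau^2N_1=2^{|k\wedge l|+|m\wedge k|},\qquad n^2\tau^2N_2=2^{|k\wedge l|+|m\wedge l|},\\
n^2\tau^2N_1N_2=2^{|k\wedge l|+|m\wedge(k\vee l)|}.
\end{gathered}\tag{6}
$$

The block is *easy* if $\tau^2N_1N_2\le\epsilon^2$. We then take $\hat\theta=\check\theta$, where
$$\check\theta_{BB'}=\langle\hat U_B^{(3)},\hat V^{(3)}_{B'}\rangle .$$

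Otherwise the block is *hard*, and Lemma 4 below shows that $\varphi>0$. Suppose $a\ge b$; if not, exchange the roles of $U$ and $V$. Writing $S\cdot\theta=\sum S_{BB'}\theta_{BB'}$ and using entrywise norms for $S$, define the norm
$$\|\theta\|_{(\varphi)}=\max\{S\cdot\theta:\ \|S\|_1\le1,\ \|S\|_\infty\le1/(\varphi N_1N_2)\}.$$
Let $c_0$ be the constant of Lemma 3, and let $j_0=\lceil\varphi N_1\rceil$. Let $\mathcal X\subset\mathbb R^{N_1}$ be the set of vectors with $j_0$ entries equal to $\pm1/j_0$ and the others zero.

(a) Put $\hat\Gamma_{B_1B_2}=\langle\hat U^{(1)}_{B_1},\hat U^{(2)}_{B_2}\rangle$. Choose vectors $\tilde U_B\in\mathbb H$ of norm at most $c_0a$ whose Gram matrix $\tilde\Gamma$ minimizes $\max_{x,y\in\mathcal X}|x^\top(\tilde\Gamma-\hat\Gamma)y|$.

(b) Let $\mathcal V$ be the set of sums of at most $(c_0^2ab/\epsilon)^2$ terms of the form $\pm\epsilon(c_0a)^{-2}\tilde U_B$. Let $\mathcal T$ be the set of arrays $(\langle\tilde U_B,\tilde V_{B'}\rangle)$ with all $\tilde V_{B'}$ in $\mathcal V$.

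(c) For each pair in $\mathcal T$, choose an $S$ attaining the norm $\|\cdot\|_{(\varphi)}$ of their difference, and call the resulting family $\mathcal S$. Let $\hat\theta\in\mathcal T$ minimize $\max_{S\in\mathcal S}|S\cdot(\hat\theta-\check\theta)|$.

**Step 4: local equations.** Substitute the arrays $\hat\theta$ in (5) to obtain $\hat\Delta_I$. Let $\hat\Theta_I$ be the unbiased linear estimator of $\Theta_I$. On $I$, set
$$\hat\lambda_\epsilon=L'\tilde\lambda\;Q_I^\top\hat\Theta_I^{-1}\hat\Delta_I,$$
or $\hat\lambda_\epsilon=0$ if $\hat\Theta_I$ is singular. All criteria above are continuous functions of finitely many statistics, so the choices can be made measurable.

*Remark 1.* Several ingredients are borrowed. The easy case uses the classical unbiased estimator of a bilinear functional. The statistic in (a) is of the kind used for sparse principal components (Berthet and Rigollet, 2013). The net in (b) comes from the perceptron argument, used for covering numbers by Zhang (2002). Rule (c) is the minimum distance method of Yatracos (1985).

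### 2.4. Combining the accuracies

The last step is in the spirit of Lepski (1990). Let $\ell_n$ be the largest integer with $n2^{-\ell_n\nu}\ge\log^3n$. Put $\eta_\ell=2^{-\ell}\log^\kappa n$, with $\kappa$ as in Theorem 2.

Start from $\hat\lambda^{(0)}=0$. For $\ell=1,\dots,\ell_n$, let $\hat\lambda^{(\ell)}(z)$ be the projection of $\hat\lambda_{2^{-\ell}}(z)$ on the interval with centre $\hat\lambda^{(\ell-1)}(z)$ and radius $2\eta_{\ell-1}$. The final estimator $\hat\lambda$ is $\hat\lambda^{(\ell_n)}$ truncated to $[0,L]$.

## 3. Results

### 3.1. Main theorem

For $1\le q\le\infty$, define
$$e_q=\frac1\nu\wedge\min_{0\le s\le1}e_q(s),\qquad e_q(s)=\frac2{E_\infty(s)}\left(1+\frac{E_\infty(s)-E_2(s)}{q\vee E_2(s)}\right). \tag{7}$$
The $\mathbb L^q$ risk of an estimator $\bar\lambda$ on $A$ is $\mathcal R_q(\bar\lambda)=(\mathbb E\|\bar\lambda-\lambda\|_q^q)^{1/q}$, with $\mathcal R_\infty(\bar\lambda)=\mathbb E\|\bar\lambda-\lambda\|_\infty$.

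**Theorem 1.** *Consider the survival model under (A0)-(A2), or the Poisson model in any dimension under (A1). For every $q\in[1,\infty]$ there are constants $c,c'>0$ such that, for $n$ large enough,*
$$c\,n^{-e_q}\le\inf_{\bar\lambda}\sup\mathcal R_q(\bar\lambda)\le\sup\mathcal R_q(\hat\lambda)\le(\log n)^{c'}n^{-e_q},$$
*the suprema being taken over the model. For every $z_0\in A$, the same bounds hold for the risk $\mathbb E|\bar\lambda(z_0)-\lambda(z_0)|$, with exponent $e_\infty$.*

The estimator $\hat\lambda$ does not depend on $q$. By Jensen's inequality, averaging over its auxiliary randomization does not increase any of these risks.

### 3.2. Consequences for the rates

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *We have $e_2>e_\infty$ if and only if $\max E_\infty>\max\{2\nu,\max E_2\}$.*
2. *If $\sum_i1/(\beta_i+\gamma_i)\le\nu$, then $e_q=1/\nu$ for all $q$.*
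3. *If $\gamma=0$, then for all $q$*
$$e_q=\frac1\nu\wedge\frac2{2+\sum_i1/\beta_i+\sum_i1/(\alpha_i\vee\beta_i)}.$$
4. *If each of $\alpha,\beta,\gamma$ has equal coordinates, then for all $q$*
$$e_q=\frac1\nu\wedge\frac2{2+d/\alpha_1+d/(\beta_1+\gamma_1)}.$$

*Proof.* We have $e_2(s)=2/E_2(s)$ and $e_q(s)\ge e_\infty(s)=2/E_\infty(s)$. This gives 1 and, with (3), also 2.

In case 3, $E_\infty$ is maximal at $s=0$. There $\mu\le r$, so that $E_2(0)=E_\infty(0)$.

In case 4, we may assume by 2 that $d/(\beta_1+\gamma_1)>\nu$. At $s=\gamma_1/(\beta_1+\gamma_1)$ we then have $p_i\wedge r_i=1/(\beta_1+\gamma_1)>\mu_i=1/\alpha_1$. Hence $E_2(s)=E_\infty(s)=\nu+d/(\beta_1+\gamma_1)$, which is maximal by (3). □

Case 3 leaves $\pi$ arbitrary, as do Brunel *et al.* (2013). Their nuisance term has exponent $1/(2+\sum_i1/\beta_i)$, so on Hölder balls it is suboptimal whenever it dominates. Case 4 gives the exponent found for treatment effects by Kennedy *et al.* (2024). Dependence on the loss thus requires both anisotropy and some smoothness of $\pi$.

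*Remark 2.* Assumption (A2) is weaker than the condition $\beta_1>1/2$ of Brunel *et al.* (2013). It lets us dispense with any smoothness of $f_X$. We make no claim for survival data without it; rough designs are known to change the rates in related problems (Hou and Li, 2026).

### 3.3. The set of large errors

Theorem 1 follows from a more precise fact: $\varphi(\epsilon)$ is the volume on which accuracy $\epsilon$ cannot be guaranteed.

**Theorem 2.** *(i) Assume (B). There is a constant $\kappa\ge1$ such that, for all $\epsilon=2^{-\ell}$ with $1\le\ell\le\ell_n$, w.o.p. the set*
$$\{z\in A:|\hat\lambda_\epsilon(z)-\lambda(z)|>\epsilon\log^\kappa n\}$$
*has volume at most $\varphi(\epsilon)\log^\kappa n$, and is empty if $\varphi(\epsilon)=0$.*

*(ii) In either model of Theorem 1, let $\epsilon=n^{-\chi}$ with $0<\chi<1/\nu$. There is $c>0$ such that, for $n$ large enough, every estimator satisfies*
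$$\sup\mathbb E\,\big|\{z\in A:|\bar\lambda(z)-\lambda(z)|\ge c\epsilon\}\big|\ge c\,\varphi(\epsilon).$$
*If $\varphi(\epsilon)>0$, it also satisfies $\sup\mathbb P(|\bar\lambda(z_0)-\lambda(z_0)|\ge c\epsilon)\ge c$ for every $z_0\in A$.*

## 4. An example

In the survival model, take $\alpha=(1,1)$, $\beta=(1,1/6)$ and $\gamma=(1/9,1/9)$. Then $\nu=4$, $\mu=(1,1)$, $p=(9s,9s)$ and $r=(1-s,6-6s)$.

Only values of $s$ with $E_\infty(s)>8$ can affect (7). Since $E_\infty(s)\le(5+8s)\wedge(11-7s)$, they lie in $(3/8,3/7)$. On this interval,
$$E_\infty(s)=(5+8s)\wedge(11-7s),\qquad E_\infty(s)-E_2(s)=s\wedge(2-4s),$$
and $7<E_2(s)\le39/5$.

If $q\le E_2(s)$, then $e_q(s)=2/E_2(s)>1/4$. For $q>7$, the function $(1+(E_\infty-E_2)/q)/E_\infty$ decreases up to $s=2/5$ and increases afterwards. Therefore
$$e_q=\min\Big\{\frac14,\ \frac{10}{41}+\frac4{41q}\Big\}.$$
By continuity, the inequality $e_2>e_\infty$ persists on an open set of indices.

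In the survival model, such examples need $\beta_2+\gamma_2<1/2$. Indeed, $E_2(s)<E_\infty(s)$ forces $p_i\wedge r_i<\mu_i$ in one direction. Then $E_\infty(s)>2\nu$ forces $p_j\wedge r_j>2$ in the other, which must be time by (A2).

## 5. Proofs

We use three standard facts.

First, products, and reciprocals of functions bounded away from zero, preserve bounds on $H^\alpha$ norms up to constants.

Second, the projections $P_j$ and $P_j'$ are uniformly bounded in sup norm. Suppose that, for each $i$, a function is within $\eta$ on a box of a function that is polynomial of degree $<K$ in $z_i$. Projecting in one variable after another shows that it is within $O(\eta)$ of a polynomial of degree $<K$.

Third, we use Bernstein's inequality for a Poisson process $\mathcal N$ with intensity $ng_0$, $g_0\lesssim1$ (see Reynaud-Bouret, 2003). If $\int|g|\lesssim1$ and $\|g\|_\infty\le nM$, then with probability at least $1-2e^{-H}$,
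$$\Big|\frac1n\sum_{z\in\mathcal N}g(z)-\int gg_0\Big|\lesssim\sqrt{MH}+MH. \tag{8}$$

### 5.1. Proof of Theorem 1

For fixed $s$ and $q<\infty$,
$$\max_{0<\epsilon\le n^{-2/E_\infty(s)}}\ \epsilon\,\big(1\wedge n^{-2}\epsilon^{-E_2(s)}\big)^{1/q}=n^{-e_q(s)}. \tag{9}$$
The maximum is attained at $n^{-2/E_2(s)}$ if $q\le E_2(s)$, and at $n^{-2/E_\infty(s)}$ otherwise.

*Upper bound.* In the survival model with $\beta_2=\alpha_2$, (A2) gives $\sum_i1/(\beta_i+\gamma_i)\le\nu$, hence $e_q=1/\nu$. Lowering $\beta_2$ to $\alpha_2$ therefore loses nothing. By Lemma 1 we may assume (B).

Work on the event of Theorem 2(i). Suppose that $|\hat\lambda_{2^{-j}}(z)-\lambda(z)|\le\eta_j$ for $1\le j\le\ell$. Then the first $\ell$ projections of Section 2.4 are inactive at $z$, and
$$|\hat\lambda(z)-\lambda(z)|\le\eta_\ell+\sum_{j>\ell}2\eta_{j-1}\le5\eta_\ell .$$
This also holds for $\ell=0$, since $\lambda\le\eta_0$. Classifying points by the first level that fails gives
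$$\|\hat\lambda-\lambda\|_q^q\le(5\eta_{\ell_n})^q+\sum_{\ell=1}^{\ell_n}(10\eta_\ell)^q\varphi(2^{-\ell})\log^\kappa n .$$
Since $\eta_{\ell_n}\preceq n^{-1/\nu}$, (9) yields $\|\hat\lambda-\lambda\|_q\preceq n^{-e_q}$.

No level with $2^{-\ell}>n^{-2/\max E_\infty}$ fails anywhere, so $\sup_z|\hat\lambda(z)-\lambda(z)|\preceq n^{-e_\infty}$. The exceptional events are negligible because $\hat\lambda$ is bounded.

*Lower bound.* If $e_q(s)<1/\nu$, the maximizer in (9) is $n^{-\chi}$ with $\chi\le e_q(s)<1/\nu$. Theorem 2(ii) then gives the lower bound $cn^{-e_q(s)}$. For the pointwise and sup-norm risks, use its last assertion with $\chi=2/E_\infty(s)$.

The bound $cn^{-1/\nu}$ is classical. Take $\zeta=\pi=1/2$, $f_X=1$ and $\epsilon=n^{-1/\nu}$. Let $\lambda$ be 1 plus a sum of disjoint smooth bumps of heights $\pm c\epsilon$ and sides of order $\epsilon^{1/\alpha_i}$. Changing one sign gives a Kullback divergence $O(c^2n\epsilon^\nu)=O(c^2)$. Assouad's lemma and the two-point method conclude. □

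### 5.2. Proof of Theorem 2(i)

We may assume $\varphi<1$. The following lemmas are proved in Sections 5.4-5.7.

**Lemma 2.** *W.o.p., $t$ is within $O(\epsilon)$ of a polynomial of degree $<K$ on every box $I$. Moreover, $u$ and $v$ are uniformly within $O(\epsilon)$ of functions with bounded $H^\gamma$ and $H^\beta$ norms respectively.*

We condition on the first copy and work on this event.

**Lemma 3.** *The number of retained blocks is $\preceq1$, and (5) differs from $\operatorname{av}_I(\phi uv)$ by $O(\epsilon)$. There is a constant $c_0$ such that $\|U_B\|_\infty\le c_0a$ and $\|V_{B'}\|_\infty\le c_0b$ in every retained block.*

**Lemma 4.** *In a hard block with $a\ge b$, we have $R\ge n|J|$, $\varphi N_1\ge1$, and*
$$b^4\tau^2N_1\le\varphi\epsilon^4,\qquad a^2b^2\tau^2N_2\le\varphi\epsilon^4. \tag{10}$$

**Lemma 5.** *In an easy block, $\|\check\theta-\theta\|_\infty\preceq\epsilon$ w.o.p.*

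*In a hard block, let $\mathcal S$ be a fixed family of arrays with $\|S\|_1\le1$, $\|S\|_\infty\le\sigma$ and $\log\operatorname{card}\mathcal S\preceq H$, where $H\ge1$. If $\eta^2:=\tau^2N_1N_2\sigma H\le1$, then w.o.p.*
$$\max_{S\in\mathcal S}|S\cdot(\check\theta-\theta)|\preceq\eta .$$
*The same holds for $\hat\Gamma-\Gamma$, where $\Gamma$ is the Gram matrix of the $U_B$, with $N_1^2$ in place of $N_1N_2$.*

Consider a hard block. By symmetry, take $a\ge b$. We show that $\|\hat\theta-\theta\|_{(\varphi)}\preceq\epsilon$ w.o.p.

*The Gram matrix.* Apply Lemma 5 to the arrays $xy^\top$, $x,y\in\mathcal X$, with $\sigma=j_0^{-2}$ and $H=j_0$. By (10) and $b\ge\epsilon$,
$$\eta^2=\tau^2N_1^2/j_0\le\tau^2N_1/\varphi\le(\epsilon/b)^4\le1 .$$
The true vectors are admissible in (a). By bilinearity, it follows that w.o.p.
$$|x^\top(\Gamma-\tilde\Gamma)x|\preceq\epsilon^2/b^2\qquad\text{for all }x\in\operatorname{conv}\mathcal X .$$

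Write $Ux=\sum_Bx_BU_B$, and similarly $\tilde Ux$. For each $B'$, the minimax theorem gives
$$
\begin{aligned}
\min_{\|g\|\le c_0b}\ \max_{x\in\operatorname{conv}\mathcal X}\big\{\langle Ux,V_{B'}\rangle-\langle\tilde Ux,g\rangle\big\}
&=\max_x\big\{\langle Ux,V_{B'}\rangle-c_0b\|\tilde Ux\|\big\}\\
&\le c_0b\max_x\big(\|Ux\|-\|\tilde Ux\|\big)\\
&\le c_0b\max_x|x^\top(\Gamma-\tilde\Gamma)x|^{1/2}\preceq\epsilon .
\end{aligned}\tag{11}
$$

*The net.* Let $g$ attain the minimum in (11), and start from $g'=0$. As long as $|\langle\tilde U_B,g-g'\rangle|>\epsilon$ for some $B$, add $\pm\epsilon(c_0a)^{-2}\tilde U_B$ to $g'$, with the sign of this scalar product. Each move lowers $\|g-g'\|^2$ by at least $\epsilon^2/(c_0a)^2$. The process therefore stops at an element of $\mathcal V$.

Doing this for each $B'$ produces $\theta^*\in\mathcal T$ and $\epsilon'\preceq\epsilon$ with the following property. For each $B'$, the average of the $j_0$ largest values of $|\theta_{BB'}-\theta^*_{BB'}|$ is at most $\epsilon'$. All other values are then at most $\epsilon'$, so
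$$\sum_B\big(|\theta_{BB'}-\theta^*_{BB'}|-\epsilon'\big)_+\le j_0\epsilon' .$$
Since $j_0\le2\varphi N_1$,
$$\|\theta-\theta^*\|_{(\varphi)}\le\epsilon'+\frac{N_2j_0\epsilon'}{\varphi N_1N_2}\le3\epsilon' .$$

*The selection.* The family $\mathcal S$ of (c) is independent of $\check\theta$, and $\log\operatorname{card}\mathcal S\preceq H:=N_2a^2b^2/\epsilon^2$. Apply Lemma 5 with $\sigma=1/(\varphi N_1N_2)$. By (10),
$$\eta^2=\frac{a^2b^2\tau^2N_2}{\varphi\epsilon^2}\le\epsilon^2 .$$
The definition of $\hat\theta$ now gives, w.o.p.,
$$\|\hat\theta-\theta^*\|_{(\varphi)}\le2\max_{\mathcal S}|S\cdot(\theta^*-\check\theta)|\le2\|\theta^*-\theta\|_{(\varphi)}+2\max_{\mathcal S}|S\cdot(\check\theta-\theta)|\preceq\epsilon .$$
Thus $\|\hat\theta-\theta\|_{(\varphi)}\preceq\epsilon$.

*Conclusion.* The proportion of entries of an array that exceed its norm $\|\cdot\|_{(\varphi)}$ in absolute value is less than $\varphi$. Otherwise their signed average would contradict the definition of the norm.

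The total number of arrays is polynomial in $n$, so all the preceding bounds hold together w.o.p. With Lemmas 3 and 5, we obtain $\|\hat\Delta_I-\Delta_I\|\preceq\epsilon$ outside a union of boxes $I$ of volume $\preceq\varphi$. If $\varphi=0$ there is no hard block, and no exception.

By Lemma 2, write $t=Q_I^\top\vartheta_I+O(\epsilon)$ on $I$, with $\vartheta_I$ bounded. Since $uv=tw+O(\epsilon)$, we have $\Theta_I\vartheta_I=\Delta_I+O(\epsilon)$. The eigenvalues of $\Theta_I$ are bounded below because $w\gtrsim1$.

As $n|I|\ge\epsilon^{-2}\log^3n$, (8) gives $\|\hat\Theta_I-\Theta_I\|=o(\epsilon)$ for all $I$, w.o.p. Hence $|\hat\lambda_\epsilon-\lambda|\lesssim\epsilon+\|\hat\Delta_I-\Delta_I\|$ on $I$. □

### 5.3. Proof of Theorem 2(ii)

We use mixtures with matching first moments, following Birgé and Massart (1995), Robins *et al.* (2009) and Kennedy *et al.* (2024). The additional device is to let groups of boxes share a random perturbation.

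Assume $\varphi=\varphi(\epsilon)>0$, and let $s$ attain the maximum in (4). Then
$$n^2\epsilon^{E_\infty(s)}\le1,\qquad \varphi\, n^2\epsilon^{E_2(s)}\le1. \tag{12}$$
We treat the case where the first term attains the maximum in (2). In the other case, the signs $\omega$ are placed in $G$ instead of $F$ below, and the argument is the same.

In this proof, let $h_i=\epsilon^{p_i\wedge r_i}$. By (3) and (12),
$$\varkappa:=n\prod_ih_i\le n\epsilon^{E_\infty(s)-\nu}\le\frac1{n\epsilon^\nu}\longrightarrow0 .$$

*The groups.* Put $\ell=\log_2(1/\epsilon)$, $k_i=\lfloor\ell(\mu_i\wedge p_i)\rfloor$ and $l_i=\lfloor\ell(\mu_i\wedge r_i)\rfloor$. We use only dyadic boxes whose integer coordinates, counted from 0, are all even. At a given level, their concentric doubles $2B$ have disjoint interiors. Let $\Phi_B$ be a fixed smooth bump, rescaled to equal 1 on $B$ and to vanish outside $2B$.

Each such box $J$ of level $k\wedge l$ contains $N_1\asymp2^{|k|-|k\wedge l|}$ such boxes $B$ of level $k$, and $N_2\asymp2^{|l|-|k\wedge l|}$ such boxes $B'$ of level $l$. In each $J$, form as many disjoint groups as possible, each made of $j_1=\lceil\varphi N_1\rceil$ boxes $B$ and $j_2=\lceil\varphi N_2\rceil$ boxes $B'$. Discard the remaining boxes, and write $B\sim B'$ for members of the same group.

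Each $J$ has at least $\frac12\min(N_1/j_1,N_2/j_2)$ groups. Therefore
$$\Omega=\bigcup_{B\sim B'}(B\cap B')\qquad\text{satisfies}\qquad|\Omega|\gtrsim\varphi .$$

*The prior.* Take a smooth $\psi$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\psi^2(\cdot-j)=1$. Give each group an independent copy of the field
$$Z(z)=\sum_{j\in\mathbb Z^d}\sigma_j\prod_i\psi(z_i/h_i-j_i),$$
where the $\sigma_j$ are independent symmetric signs. This field is bounded and symmetric, and $\mathbb EZ(z)^2=1$. Write $Z_B$ for the field of the group of $B$.

Let $a=c_*\epsilon^s$ and $b=c_*\epsilon^{1-s}$, with $c_*$ small. For signs $\omega_B$, define
$$F=a\sum_B\omega_B\Phi_BZ_B,\qquad G=b\sum_{B'}\Phi_{B'}Z_{B'},$$
$$\lambda=1+\mathbb E_Z(FG)=1+ab\sum_{B\sim B'}\omega_B\Phi_B\Phi_{B'},\qquad \pi=\frac{1+F}{2\lambda},\qquad\zeta=\frac\lambda{2(1+G)} .$$

In direction $i$, the functions $F$, $G$ and $\lambda-1$ vary at scales at least $\epsilon^{p_i}$, $\epsilon^{r_i}$ and $\epsilon^{\mu_i}$. Their amplitudes are $O(a)$, $O(b)$ and $O(ab)$. Hence their norms in $H^\gamma$, $H^\beta$ and $H^{\alpha\vee\beta\vee\gamma}$ are $O(c_*)$, and (A1) holds for small $c_*$.

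On $B\cap\Omega$ we have $\lambda=1+c_*^2\epsilon\,\omega_B$. The three functions in (1) are
$$u=\frac{1+F}2,\qquad v=2(1+G),\qquad w=\frac{(1+F)(1+G)}\lambda .$$
Their means over the fields are $1/2$, $2$ and $1$, whatever the signs $\omega$.

*A more informative experiment.* Draw a Poisson process with intensity measure $\Lambda$. Given the parameters, mark its points independently, with probabilities
$$(u,\ w-u,\ v-w,\ 4-v)/4 .$$
These are at least $1/10$ for small $c_*$.

With $\Lambda=4n\,dz$, deleting the points with the fourth mark gives the Poisson model.

For survival data, take the $X_i$ uniform. Let $\Lambda$ be four times the length measure on the segments $\{X_i\}\times[0,1]$. On each segment, the first point bearing one of the first three marks gives $(Y_i,\xi_i,\xi_i\delta_i)$. After time 1 we fix $\lambda=1$ and $\zeta=\pi=1/2$.

It suffices to prove the bound in this experiment. We shall use $\Lambda(W)\lesssim n|W|$ for boxes $W$. In the survival case, we condition on the $X_i$ and on the event that this inequality holds for all boxes whose first side is at least $\epsilon^\nu$. This event has probability tending to 1. It suffices below, because $h_1\wedge\epsilon^{\mu_1}\ge\epsilon^\nu$ by (A2).

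*Changing one sign.* Join two points when $|z_i-z_i'|\le2h_i$ for all $i$, and call the connected components clusters. The law of the locations does not depend on the parameters. Given the locations, and after averaging over the fields, the marks of distinct clusters are independent.

Fix $B$ and change $\omega_B$. The law of the marks of a cluster is unchanged if the cluster has one point or does not meet $2B$.

Let $O'$ be the union of the $j_2$ doubles $2B'$ in the group of $B$. Let $O$ be the union of the doubles of the other $j_1-1$ boxes of level $k$ in this group. We claim that, for a cluster of $j$ points, the probability of any vector of marks changes by at most
$$c_1^{\,j}\big(ab\,\mathbf 1\{\text{the cluster meets }O'\}+a^2\,\mathbf 1\{\text{the cluster meets }O\}\big). \tag{13}$$
Here $c_1$, like $c_2$ and $c_3$ below, is a constant independent of $c_*$.

This probability is the expectation of a product of $j$ mark probabilities. First replace $\lambda$ by 1 at the points of $2B$. Since $\lambda=1$ on $2B\setminus O'$, the cost is covered by the first term of (13).

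Then expand the product into at most $4^j$ monomials in the values of $F$ and $G$. Their coefficients are bounded and do not depend on $\omega_B$. A monomial changes only if it has an odd number of factors $F(z)$ with $z\in2B$. By symmetry of $Z_B$, its expectation then vanishes unless it has a further factor $G(z)$ with $z\in O'$, or $F(z)$ with $z\in O$. This proves (13).

Each of the $4^j$ vectors of marks has probability at least $10^{-j}$. The $\chi^2$ divergence for the cluster is therefore at most $40^j$ times the square of (13).

*Counting clusters.* The set of possible neighbours of a point has $\Lambda$-measure $O(\varkappa)$. Its intersection with a given $2B'$ has measure $O(\varkappa/N_2)$, because $l_i>k_i$ implies $2^{-k_i}\asymp h_i$. Similarly, its intersection with the double of a box of level $k$ has measure $O(\varkappa/N_1)$. Finally, $\Lambda(2B)\lesssim n|B|$ and $\Lambda(2B\cap2B')\lesssim n|B|/N_2$.

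A cluster of $j\ge2$ points meeting $2B$ has a spanning tree rooted in $2B$. There are $j^{j-2}$ labelled trees, and the factorial moment measures of the process are the powers of $\Lambda$. Distinguish a point in $O'$, possibly the root, and integrate from the leaves to the root. Since $j^{j-2}/(j-2)!\le e^j$, the expected number of such clusters meeting $O'$ is at most
$$c_2^{\,j}\,n|B|\,\varkappa^{j-1}\,j_2/N_2 .$$
For $O$, the same bound holds with $(j_1-1)/N_1$ in place of $j_2/N_2$.

Since $\varkappa\to0$, we can sum over $j\ge2$. The Kullback divergence between the two mixtures is at most a constant times
$$n|B|\varkappa\Big(a^2b^2\frac{j_2}{N_2}+a^4\frac{j_1-1}{N_1}\Big)\le n|B|\varkappa\Big(\varphi(a^2b^2+a^4)+\frac{a^2b^2}{N_2}\Big).$$
Now $|B|\asymp\epsilon^{|\mu\wedge p|}$ and $|B|/N_2\asymp\epsilon^{|\mu\wedge(p\vee r)|}$. By (12), the divergence is thus at most
$$c_3c_*^4\big(\varphi n^2\epsilon^{E_2(s)}+n^2\epsilon^{E_\infty(s)}\big)\le2c_3c_*^4 .$$

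*Conclusion.* Take $c_*$ small and $\omega$ uniform. By Pinsker's inequality, every test of $\omega_B$ errs with probability at least $1/4$. For $z\in B\cap\Omega$, the sign of $\bar\lambda(z)-1$ is such a test. So the prior average of $\mathbb P(|\bar\lambda(z)-\lambda(z)|\ge c_*^2\epsilon)$ is at least $1/8$, allowing for the conditioning on the $X_i$. Integrating over $\Omega$ proves the first assertion.

For the second, use a single group with $j_1=j_2=1$, formed by dyadic boxes of levels $k$ and $l$ containing $z_0$. □

### 5.4. Proof of Lemma 2

We have $n|W_z|\ge\epsilon^{-2}\log^3n$. By (8), all estimates of Step 1 have error $O(\epsilon)$ w.o.p. The true triple is a candidate in that step, so at the grid points
$$\operatorname{av}_{W_z}\big(\phi\,(\lambda\rho-\tilde\lambda\tilde\rho)\big)=O(\epsilon)$$
for all Legendre polynomials $\phi$ of degree $<2K$. These averages are Lipschitz in $z$, with constant $O(1/\min_ih_i)=O(n\epsilon)$. The relation therefore holds for every $z\in A$.

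On $W_z$, the function $1/\tilde\lambda$ is within $O(\epsilon)$ of a polynomial of degree $<K$. Hence
$$\operatorname{av}_{W_z}\big(Q_{W_z}(t\rho-\tilde\rho/L')\big)=O(\epsilon).$$
As $\|t\|_{H^\alpha}\lesssim1$, we also have $t=Q_{W_z}^\top\vartheta+O(\epsilon)$ on $W_z$ for some vector $\vartheta$.

Parametrize $W_z$ by $z(1-h)+hy$, $y\in A$, with coordinatewise products. The point $z$ corresponds to $y=z$. Solving for $\vartheta$ gives
$$
\begin{aligned}
t(z)={}&Q_A(z)^\top\Big(\int_AQ_A(y)Q_A(y)^\top\rho\big(z(1-h)+hy\big)dy\Big)^{-1}\\
&\times\frac1{L'}\int_AQ_A(y)\,\tilde\rho\big(z(1-h)+hy\big)dy+O(\epsilon).
\end{aligned}
$$
The matrix has eigenvalues at least $1/L'$, and both integrals have bounded $H^\beta$ norms in $z$. So $t$ is within $O(\epsilon)$ of a function with bounded $H^\beta$ norm. The same argument with $\pi$ gives the analogous statement for $H^\gamma$.

The claims about $u=t\pi+O(\epsilon)$ and $v=t\rho+O(\epsilon)$ follow.

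Finally, in each direction $i$, the function $t$ is within $O(\epsilon)$ of a function of smoothness $1/\mu_i$ in that direction. The corresponding side of $I$ is at most $2\epsilon^{\mu_i}$. Taylor's formula and the second standard fact conclude. □

### 5.5. Proof of Lemma 3

Let $j_i^*=m_i\vee\lceil\ell/(\beta_i+\gamma_i)\rceil$. Write $\Pi_i$ for $P_{j^*_i}$ acting on $z_i$, and let $\Pi=\Pi_1\cdots\Pi_d$. Telescoping and orthogonality give
$$\operatorname{av}_I\big(\phi u(v-\Pi v)\big)=\sum_i\operatorname{av}_I\big[(1-\Pi_i)(\phi u)\cdot\Pi_1\cdots\Pi_{i-1}(1-\Pi_i)v\big].$$
The product of $\phi$ with a polynomial of degree $<K$ has degree $<2K$. By Lemma 2, the $i$th term is therefore at most a constant times
$$(2^{-j_i^*\gamma_i}+\epsilon)(2^{-j_i^*\beta_i}+\epsilon)\lesssim\epsilon .$$

In one variable, $\phi P_mg$ belongs to the range of $P'_m$. Consequently
$$\int\phi f\,P_{j^*}g=\sum_{k,l\le m}\int\phi\,D'_kf\,D_lg+\sum_{m<j\le j^*}\int D_j(\phi f)\,D_jg .$$
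Applying this in each variable shows that $\operatorname{av}_I(\phi u\,\Pi v)$ is the sum of $\operatorname{av}_I(\phi_{\rm c}UV)$ over all blocks with $k,l\le j^*$. There are $O(\ell^{2d})$ of them, and they include the retained blocks.

The operators in different variables commute and are bounded in sup norm. Applying first the one in the most favourable direction gives
$$\|U\|_\infty\lesssim a+\epsilon,\qquad \|V\|_\infty\lesssim b+\epsilon .$$
In a retained block $a,b\ge\epsilon$, which proves the bounds on $U_B$ and $V_{B'}$.

Each discarded block contributes $O((a+\epsilon)(b+\epsilon))=O(\epsilon)$. The error $O(\epsilon)$ in the statement of the lemma is thus to be read per block: the total error in (5) is $O(\ell^{2d}\epsilon)\preceq\epsilon$. Only this last bound is used in Section 5.2. □

### 5.6. Proof of Lemma 4

By (6), hardness implies
$$2^{|k\wedge l|}>n^2\epsilon^22^{-|m|}\ge n^2\epsilon^\nu\ge n\ge\epsilon^{-2} .$$
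Thus $R\ge n|J|$ and $|k\wedge l|\ge2\ell$. Since $2^{|m|}<n$, some direction is fine, and so $ab<1$.

Call $s$ *admissible* if $k\le\ell p(s)$ and $l\le\ell r(s)$. For such $s$, hardness and (6) give $n^2\epsilon^{E_\infty(s)}<1$. As $\varphi<1$, definition (4) yields
$$n^{-2}\epsilon^{-E_2(s)}\le\varphi. \tag{14}$$

Write $a=\epsilon^{\varsigma s}$ and $b=\epsilon^{\varsigma(1-s)}$, with $0<\varsigma\le1$ and $0\le s\le1/2$. Then $k\le\varsigma\ell p(s)$ and $l\le\varsigma\ell r(s)$, so $s$ is admissible. Moreover $2\le|k\wedge l|/\ell\le\varsigma|p\wedge r|$, whence
$$|k\wedge l|/\ell\le|p\wedge r|-g,\qquad g:=2(1-\varsigma)/\varsigma .$$
Combining this with (2), (6) and (14) gives
$$\tau^2N_1\le\varphi\epsilon^{4s+g},\qquad\tau^2N_2\le\varphi\epsilon^{2+g}=\varphi\epsilon^{2/\varsigma}.$$

The second inequality of (10) follows from $\varsigma+1/\varsigma\ge2$. It implies $\varphi N_1\ge a^2b^2\tau^2N_1N_2/\epsilon^4\ge1$.

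For the first inequality, there are two cases.

- If $\varsigma(1-s)\le1/2$, then $g\ge4(1-s)(1-\varsigma)$. Hence $4\varsigma(1-s)+4s+g\ge4$, as required.
- Otherwise, $s'=1-\varsigma(1-s)$ lies in $[\varsigma s,1/2)$ and is admissible. Then (6) and (14) at $s'$ give $\tau^2N_1\le\varphi\epsilon^{4s'}=\varphi\epsilon^4/b^4$. □

### 5.7. Proof of Lemma 5

Partition $J_{\rm f}$ into dyadic boxes of levels $k_i-1$, which we call rows. There are $\asymp R$ rows. Let $B^+$ be obtained from $B$ by replacing each coarse side by its dyadic parent, if it has one. A point belongs to at most $2^d$ of the $B^+$.

We have $U_B=\int\mathsf K_B(z)u(z)\,dz$, where $\mathsf K_B(z)\in\mathbb H$ vanishes unless $z\in B^+$. As a function on $J_{\rm f}$, $\mathsf K_B(z)$ is supported on the row of $z$ and is $O(R/|B|)$. The kernel $\mathsf K'_{B'}$ of $V_{B'}$ has the corresponding properties.

Dropping superscripts, write
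$$S\cdot(\check\theta-\theta)=\sum S_{BB'}\langle\hat U_B-U_B,\hat V_{B'}\rangle+\sum S_{BB'}\langle U_B,\hat V_{B'}-V_{B'}\rangle .$$
We apply (8) to the first sum conditionally on $\hat V$, and to the second directly. The two test functions are
$$g(z)=\sum S_{BB'}\langle\mathsf K_B(z),\hat V_{B'}\rangle,\qquad g'(z)=\sum S_{BB'}\langle U_B,\mathsf K'_{B'}(z)\rangle .$$

Let $n_{B',o}$ be the number of points of the $v$-process in $B'^+$ whose fine coordinates lie in row $o$. On this row, $|\hat V_{B'}|\lesssim Rn_{B',o}/(n|B'|)$. Since $R/(n^2|B||B'|)=\tau^2N_1N_2$,
$$\frac{\|g\|_\infty}n\lesssim\tau^2N_1N_2\max_{B,o}\sum_{B'}|S_{BB'}|n_{B',o},\qquad \int|g|\lesssim\sum_{B,B'}|S_{BB'}|\frac{\sum_on_{B',o}}{n|B'|}.$$
As $\|U_B\|_\infty\lesssim1$, we also have
$$\frac{\|g'\|_\infty}n\lesssim\frac{\max_{B'}\sum_B|S_{BB'}|}{n|B'|},\qquad\int|g'|\lesssim1 .$$

Both $n|B|$ and $n|B'|$ are at least $\epsilon^{-2}\log^3n$. Poisson tail bounds therefore give $\sum_on_{B',o}\lesssim n|B'|$ for all $B'$, w.o.p., and hence $\int|g|\lesssim1$. This event, like the events on counts used next, does not depend on $S$.

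In an easy block, take $S$ with a single entry equal to 1. W.o.p. all counts satisfy $n_{B',o}\preceq1+n|B'|/R$. So (8) applies with
$$M\preceq\tau^2N_1N_2+\frac1{n|B|}+\frac1{n|B'|}\lesssim\epsilon^2 .$$
Take $H=\log^2n$ and a union bound over the entries.

In a hard block, the number of points of $\bigcup B'^+$ in a given row has mean $O(n|J|/R)=O(1)$. Hence $\sum_{B'}n_{B',o}\preceq1$ for all rows, w.o.p. Also,
$$\frac{N_1}{n|B'|}=\frac{N_1N_2}{n|J|}\le\tau^2N_1N_2 .$$
So (8) applies to both sums with $M\preceq\tau^2N_1N_2\sigma$. Use it at level $\log\operatorname{card}\mathcal S+\log^2n$ and take a union bound over $\mathcal S$.

The proof for $\hat\Gamma$ is identical, with a second copy of $\hat U$ in place of $\hat V$. □

### 5.8. Proof of Lemma 1

Cut the covariate range into $M=\lfloor n/\log^2n\rfloor$ equal intervals, and record only the interval containing each $X_i$. Let $S(x,y)=\exp(-\int_0^yv(x,y')\,dy')$. For a function $g$, let $\bar g_j(y)$ be its average over the $j$th interval with weight $f_X(x)S(x,y)$. Given the interval labels, the individuals in interval $j$ are i.i.d., with exit hazards $\bar u_j$, $\bar w_j-\bar u_j$ and $\bar v_j-\bar w_j$.

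*Exact Poisson processes.* Put $N=\lfloor c\log^2n\rfloor$. Both $f_X$ and $S$ are bounded below on $A$. For small $c$, Chernoff's bound shows that w.o.p. each interval contains at least $N$ individuals with $Y>1$.

At each time, follow in each interval the $N$ individuals at risk with the smallest indices, and record their exits. For the analysis, append an infinite i.i.d. sequence of individuals to each interval. W.o.p. none of these is followed before time 1.

The recorded counting processes have no common jumps, and their intensities are the deterministic functions $N\bar u_j$, $N(\bar w_j-\bar u_j)$ and $N(\bar v_j-\bar w_j)$. By Watanabe's theorem, counting processes with these two properties are independent Poisson processes (Brémaud, 1981, Chapter II).

Let $H_j$ be the hat functions of linear interpolation at the midpoints of the intervals, extended as constants near 0 and 1. Then $\sum_jH_j=1$ and $\int H_j=1/M$. Give each exit recorded in interval $j$ an independent abscissa with density $MH_j$. This produces Poisson observations on $A$ with sample size $NM\asymp n$, in which $u,v,w$ are replaced by $\sum_jH_j\bar u_j$, $\sum_jH_j\bar v_j$ and $\sum_jH_j\bar w_j$.

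*The product form.* At fixed $y$, the oscillations of $\lambda,\rho,\pi$ over neighbouring intervals are at most constant multiples of
$$o_\lambda=M^{-(\alpha_1\wedge1)},\qquad o_\rho=M^{-(\beta_1\wedge1)},\qquad o_\pi=M^{-(\gamma_1\wedge1)} .$$
By (A2) and $1/\nu<\alpha_1\wedge\frac12$, we have $o_\lambda+o_\rho o_\pi\lesssim n^{-1/\nu}$.

Put $\pi^*=\sum_jH_j\bar\pi_j$ and $\rho^*=\sum_jH_j\bar\rho_j$. A covariance is bounded by the product of the oscillations. The three new functions therefore equal $\lambda\pi^*$, $\lambda\rho^*$ and $\lambda\pi^*\rho^*$, up to $O(n^{-1/\nu})$.

The oscillation of $S$ over an interval is $O(o_\lambda+o_\rho)$. With an error of the same order, we may thus replace the weight $f_XS$ by $f_X$ in the definition of $\pi^*$.

*Smoothness.* The weights in $\pi^*$ no longer depend on $y$, so $\pi^*$ has smoothness $\gamma_2$ in $y$. Since $\beta_2\le\alpha_2$, the functions $v$, $S$ and hence $\rho^*$ have smoothness $\beta_2$ in $y$.

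If $\beta_1\le1$, then $|\bar\rho_j-\bar\rho_{j'}|\lesssim(|j-j'|/M)^{\beta_1}$, and the linear interpolant $\rho^*$ has smoothness $\beta_1$ in $x$. If $\beta_1>1$, replace $\rho^*$ by $\rho$, at a cost $O(1/M)$. Treat $\pi^*$ in the same way.

Then $(\lambda,\rho^*,\pi^*)\in\mathcal F$ for a large enough $L'$. Splitting the points at random into eight parts gives (B), with $n'=NM/8$. □
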